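# A Sharp Rural Hospitals Theorem for Stable Matching with One-Sided Ties and Incomplete Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences are strict, the rural hospitals theorem says that each hospital fills the same number of positions in all stable matchings, and that a hospital with a vacancy always receives the same residents. Both statements fail for weakly stable matchings with ties. We determine how much of them survives when the residents' lists are strict and the hospitals' ties have size at most $L$. We compute in polynomial time a lottery over weakly stable matchings $\mu$ such that, for every weakly stable matching $\nu$, the expected number of violations of the two statements between $\mu$ and $\nu$ is at most $2(1-1/L)^L\,\mathrm E|\mu|\le\frac2e\,\mathrm E|\mu|$. The constant is best possible for every $L$, regardless of running time. This one lottery approximates every $1$-Lipschitz function of the hospitals' loads within the same additive error. Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm achieves a smaller constant even when it is told the objective.

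## 1 Introduction

In the hospitals/residents problem of Gale and Shapley [8], residents and hospitals rank each other, and each hospital has a capacity. One seeks a matching that no resident and hospital would jointly abandon. An instance can have many such stable matchings, but with strict preferences they agree in important respects. Each hospital fills the same number of positions in all of them, and a hospital with a vacancy receives the same residents in all of them [9, 24, 25]. This is known as the rural hospitals theorem, because it shows that no choice of stable matching can help hospitals that struggle to recruit.

Hospitals that assess many applicants often rank them coarsely, as in the Scottish scheme described by Irving and Manlove [13]. With ties, the rural hospitals theorem persists for super-stable matchings [14], but these need not exist. Weakly stable matchings always exist, and for them the theorem fails. Suppose that two residents are tied for one position at their first choice, and that each has a different second choice. Then the way the tie is broken decides which hospital stays empty.

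This failure has been studied mainly through a single number, the size of the matching. Finding a largest or a smallest weakly stable matching is NP-hard, even with ties on one side only, and any weakly stable matching is within a factor of $2$ of both [22]. For maximization with one-sided ties, the ratio $\frac32$ of Király [18] was improved by Iwama et al. [15] and by Dean and Jalasutram [4], who used a linear program to guide the tie-breaking. Lam and Plaxton [19] obtained $\ln4$ by raising priorities in infinitesimal steps. They later reached $1+\frac1e$ [20], and $1+(1-1/L)^L$ for ties of size at most $L$ [21]. A ratio below $\frac54$ is UG-hard [12]. Goko et al. [10] considered another objective, the extent to which lower quotas are met. Results of this kind address one objective at a time. They do not tell us how far apart the weakly stable matchings of an instance can lie.

In this paper, we prove a sharp quantitative form of the rural hospitals theorem for strict residents and hospitals with ties. We measure the disagreement between two matchings by their *discrepancy* $d(\mu,\nu)$. A hospital with a vacancy in both matchings contributes the number of residents that it receives in exactly one of them. Any other hospital contributes the difference between its two loads. The classical theorem says that $d$ vanishes on stable matchings. For ties of size at most $L$, we compute in polynomial time a random weakly stable matching $\mu$ such that

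$$\mathrm E\,d(\mu,\nu)\le 2\left(1-\tfrac1L\right)^L\mathrm E|\mu|\qquad\text{for every weakly stable matching }\nu$$

(Theorem 8). The case $L=1$ gives the two classical statements. For every $L\ge2$ there is an instance on which no lottery does better (Theorem 10). We are not aware of an earlier theorem of this kind for weak stability.

The lottery is chosen without reference to any objective. It therefore competes simultaneously with the best weakly stable matching for every Lipschitz function of the loads, whether or not that function is linear, separable, or submodular (Corollary 9). The theorem also allows signed weights on the residents, provided that these are given in advance. With all weights equal to $1$, the additive error for nondecreasing objectives is at most $\frac1e\mathrm E|\mu|$. This covers rural recruitment and lower quotas, and it contains the ratios of [20, 21] as the special case in which the objective is the size. With all weights equal to $-1$, we obtain the ratio $\frac e{e-1}$ for the smallest weakly stable matching. Finally, under the Unique Games Conjecture, knowing the objective does not improve the worst-case additive error of a polynomial-time algorithm (Theorem 12). A proof of that conjecture has recently been announced [23], but we keep it as an explicit hypothesis.

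Our algorithm is the priority process of Lam and Plaxton [19], extended to capacities and given a new stopping rule. As in [19, 20, 21], the analysis passes charges along tied pairs. In those papers the linear program supplies one optimal solution, against which the size of the output is compared. Here we round an arbitrary feasible solution and bound its disagreement with the output hospital by hospital. The bound is affine in the fractional solution, so the minimax theorem turns it into one lottery that is close to all solutions.

## 2 Hospitals and Residents with One-Sided Ties

### 2.1 The Model

An instance consists of a set $I$ of residents, a set $J$ of hospitals, a set $E\subseteq I\times J$ of acceptable pairs, and a positive integer capacity $c_j$ for each hospital $j$. Each resident $i$ has a strict order $>_i$ on his acceptable hospitals. Each hospital $j$ has a total preorder $\ge_j$ on its acceptable residents, with strict part $>_j$ and symmetric part $=_j$. The classes of $=_j$ are the *ties* of $j$. We let $L$ be the largest size of a tie, and we write

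$$\beta=1-1/L,\qquad \gamma=\beta^L .$$

The number $\gamma$ equals $0$ for $L=1$, equals $\frac14$ for $L=2$, and increases to $\frac1e$. Our upper bounds thus remain valid when $L$ is only an upper bound on the size of a tie.

A *matching* is a set $\mu\subseteq E$ that contains each resident at most once and each hospital $j$ at most $c_j$ times. We write $\mu(j)$ for the set of residents assigned to $j$, and call $|\mu(j)|$ the *load* of $j$. The hospital is *full* if its load is $c_j$, and *undersubscribed* otherwise. We set $\mu[i]=1$ if resident $i$ is assigned, and $\mu[i]=0$ otherwise.

A pair $(i,j)\in E\setminus\mu$ *blocks* $\mu$ if two conditions hold: $i$ is unassigned or prefers $j$ to his hospital, and $j$ is undersubscribed or strictly prefers $i$ to some member of $\mu(j)$. A matching with no blocking pair is *weakly stable*. A *lottery* is an explicit list of weakly stable matchings with rational probabilities.

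For matchings $\mu$ and $\nu$, let

$$\Delta_j(\mu,\nu)=\begin{cases}|\mu(j)\setminus\nu(j)|&\text{if $j$ is undersubscribed in both $\mu$ and $\nu$,}\\ \max(|\mu(j)|-|\nu(j)|,\,0)&\text{otherwise.}\end{cases}$$

Let $\Delta(\mu,\nu)=\sum_j\Delta_j(\mu,\nu)$. The discrepancy is $d(\mu,\nu)=\Delta(\mu,\nu)+\Delta(\nu,\mu)$. Summing over the hospitals gives

$$\Delta(\nu,\mu)-\Delta(\mu,\nu)=|\nu|-|\mu|.\tag{1}$$

Throughout Sections 2–4, each resident has a rational weight $w_i\in[-1,1]$. We write $w(\mu)=\sum_i w_i\,\mu[i]$ and $\omega_i=(1+w_i)/2\in[0,1]$. The inequality in the introduction corresponds to $w\equiv0$.

### 2.2 The Linear Programming Formulation

We use a formulation with cutoff variables, which are familiar from integer programs for college admissions [1]. A *cutoff* of hospital $j$ is one of its ties or the symbol $0$. Cutoffs are ordered by the preference of $j$, with $0$ lowest. In a matching, the cutoff of a full hospital is the lowest tie from which it admits a resident, and the cutoff of an undersubscribed hospital is $0$.

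The variable $y_{j,\kappa}$ indicates that $j$ has cutoff $\kappa$. For $(i,j)\in E$, the variable $x_{i,j,\kappa}$ indicates that, in addition, $i$ is assigned to $j$. Let $[i]_j$ be the tie of $j$ that contains $i$, and abbreviate

$$x_{i,j}=\sum_\kappa x_{i,j,\kappa},\qquad x(i)=\sum_jx_{i,j},\qquad x(j)=\sum_ix_{i,j},\qquad s_{i,j}=\sum_{j'>_ij}x_{i,j'} .$$

All sums range over acceptable pairs. The variables are nonnegative and satisfy the following constraints.

$$x(i)\le1\ \ \text{for all } i,\qquad \sum_\kappa y_{j,\kappa}=1\ \ \text{for all } j,\tag{2}$$

$$x_{i,j,\kappa}\le y_{j,\kappa},\qquad x_{i,j,\kappa}=0\ \ \text{if }\kappa>[i]_j,\tag{3}$$

$$\sum_ix_{i,j,\kappa}=c_j\,y_{j,\kappa}\ \ \text{if }\kappa\ne0,\qquad\sum_ix_{i,j,0}\le(c_j-1)\,y_{j,0},\tag{4}$$

$$s_{i,j}\ge\sum_{\kappa<[i]_j}(y_{j,\kappa}-x_{i,j,\kappa})\ \ \text{for all }(i,j)\in E.\tag{5}$$

We refer to a feasible solution simply as $x$. With unit capacities, (5) plays the role of the stability constraint of Rothblum [26] that is used in [15, 19].

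For a matching $\mu$ and a feasible solution $x$, define

$$\Delta_j(\mu,x)=\begin{cases}c_j-x(j)&\text{if $j$ is full in $\mu$,}\\ \sum_{i\in\mu(j)}(y_{j,0}-x_{i,j,0})&\text{otherwise,}\end{cases}$$

and define the *regret*

$$\operatorname{reg}(\mu,x)=\sum_i\omega_i\,(x(i)-\mu[i])+\sum_j\Delta_j(\mu,x).$$

For fixed $\mu$, the regret is an affine function of the variables.

**Lemma 1.** *The indicator variables $x$ of a weakly stable matching $\nu$ are feasible, and every matching $\mu$ satisfies*
$$2\operatorname{reg}(\mu,x)=w(\nu)-w(\mu)+d(\mu,\nu).$$

*Proof.* Constraints (2)–(4) are immediate. The right-hand side of (5) equals $1$ if the cutoff of $j$ is below $[i]_j$ and $i\notin\nu(j)$, and equals $0$ otherwise. In the former case, weak stability forces $i$ to have a better hospital, so $s_{i,j}=1$.

Comparing the definitions gives $\Delta_j(\mu,x)=\Delta_j(\mu,\nu)$. Hence twice the regret is $w(\nu)-w(\mu)+|\nu|-|\mu|+2\Delta(\mu,\nu)$, and the claim follows from (1). □

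## 3 The Algorithm

### 3.1 Deferred Acceptance with Capped Priorities

Fix any rational feasible solution $x$. As in [19], each resident $i$ has a priority $p_i$, which rises from $0$ while he is unassigned. He may apply to hospital $j$ once his priority reaches $s_{i,j}$. At each priority he applies to all such hospitals in order of preference, and hospitals break ties in favor of higher priority.

In [19], a resident gives up at priority $1$. Here he gives up at the *cap*

$$r_i=x(i)+\omega_i\,(1-x(i)).$$

Since $r_i\ge x(i)\ge s_{i,j}$, he tries every acceptable hospital before giving up, which preserves stability. His weight controls how much longer he persists. We require the final matching $\mu$ and the final priorities to satisfy three conditions.

- **(O1)** The matching $\mu$ is weakly stable.
- **(O2)** If $(i,j)\in\mu$, then $s_{i,j}\le p_i\le r_i$. If $i$ is unassigned, then $p_i=r_i$.
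- **(O3)** If $(i,j)\in E$ and $s_{i,j}<p_i$, then $j$ is full, and every $i'\in\mu(j)$ satisfies either $i'>_ji$, or $i'=_ji$ and $p_{i'}\ge p_i$.

### 3.2 The Implementation

We obtain these conditions exactly by running deferred acceptance on several copies of each pair and then rounding the priorities. Copies of pairs are used in a similar way to implement Király's promotions in [3].

**Algorithm 1**

1. Call the numbers $s_{i,j}$ and $r_i$ *breakpoints*. Insert $|I|+1$ further numbers between each two consecutive breakpoints. Call the breakpoints and the inserted numbers *levels*.
2. Create a proposal $(i,j,\lambda)$ for each $(i,j)\in E$ and each level $\lambda\in[s_{i,j},r_i]$.
3. Resident $i$ orders his proposals by increasing level, and then by $>_i$. Hospital $j$ orders its proposals by $\ge_j$, then by decreasing level, and then by a fixed order on $I$.
4. While some resident has no proposal held and has a proposal not yet made, he makes the first such proposal. If its hospital $j$ now holds more than $c_j$ proposals, then $j$ rejects the last one in its order.
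5. Let $\mu$ consist of the pairs held. Let $\lambda_i$ be the level of the held proposal of $i$, or $r_i$ if he is unassigned.
6. Between each two consecutive breakpoints, choose an inserted level that equals no $\lambda_i$. Round the inserted levels below it to the lower breakpoint, and the remaining inserted levels to the upper breakpoint. Let $p_i$ be the rounded value of $\lambda_i$.

The following lemma is proved in Appendix A.1.

**Lemma 2.** *Algorithm 1 runs in polynomial time, and its output satisfies (O1), (O2), and (O3).*

## 4 The Analysis

In Sections 4.1 and 4.2, $\mu$ and $\{p_i\}_{i\in I}$ are the output of Algorithm 1 on $x$. We write $q_i=1-p_i$.

### 4.1 The Charges

For $\xi\ge0$, let $\psi(\xi)$ be the largest member of $\{0,1,\beta,\beta^2,\dots\}$ that is at most $\xi$. The function $\psi$ is nondecreasing, satisfies $\psi(\xi)\le\xi$, and equals $1$ for $\xi\ge1$.

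Each resident sends a charge to each acceptable hospital, namely

$$\varphi_{i,j}=\int_{1-s_{i,j}-x_{i,j}}^{1-s_{i,j}}\bigl(1-\psi(q_i/v)\bigr)\,dv .$$

Clearly $0\le\varphi_{i,j}\le x_{i,j}$. If $s_{i,j}\ge p_i$, then $v\le q_i$ throughout the interval. Hence

$$\varphi_{i,j}>0\quad\Longrightarrow\quad s_{i,j}<p_i .\tag{6}$$

Lemma 3 records the property for which $\psi$ was chosen. Lemma 4 bounds from below the total charge that a resident sends.

**Lemma 3.** *For $q\in[0,1]$ and $b\ge0$, we have*
$$\int_{\beta b}^b\psi(q/v)\,dv=\frac{\min(b,q)}L\qquad\text{and}\qquad\int_0^1\psi(q/v)\,dv\le q+\gamma .$$

*Proof.* The identity is immediate if $b\le q$, if $q=0$, or if $L=1$. Otherwise, note that $\psi(q/v)=\beta\,\psi(q/(\beta v))$ for all $v>q$. So the first integral, which is a Lipschitz function of $b$, has derivative zero almost everywhere on $b>q$. It therefore keeps its value $q/L$ from $b=q$.

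For the inequality, split $[0,1]$ into $[0,\gamma]$ and the $L$ intervals $[\beta^{k+1},\beta^k]$ with $0\le k<L$. The first contributes at most $\gamma$, and each of the others contributes at most $q/L$. □

**Lemma 4.** *An unassigned resident $i$ satisfies $\sum_j\varphi_{i,j}\ge\omega_i\,x(i)$. An assigned resident $i$ satisfies*
$$q_i+\sum_j\varphi_{i,j}\ge1-\gamma+\omega_i\,(x(i)-1).$$

*Proof.* Let $a=1-x(i)$. The intervals that define the charges of $i$ tile $[a,1]$, so

$$\sum_j\varphi_{i,j}=x(i)-\int_a^1\psi(q_i/v)\,dv .$$

By (O2), we have $q_i\ge1-r_i=(1-\omega_i)a$, with equality if $i$ is unassigned. In that case the integrand is at most $q_i/v\le1-\omega_i$, which gives the first claim.

In general, $\int_0^a\psi(q_i/v)\,dv\ge\min(a,q_i)\ge(1-\omega_i)a$. Lemma 3 then gives

$$\sum_j\varphi_{i,j}\ge1-a-(q_i+\gamma)+(1-\omega_i)a=1-q_i-\gamma-\omega_ia .\qquad\square$$

### 4.2 The Stability Constraint and the Tie-Breaking Rule

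Lemma 5 bounds from above the total charge that a hospital receives. The main case concerns the lowest tie from which a full hospital admits. There, (O3) limits the priority of each sender, and (5) limits the position of his interval of integration.

**Lemma 5.** *Every hospital $j$ satisfies*
$$\sum_i\varphi_{i,j}+\sum_{i\in\mu(j)}q_i\le|\mu(j)|-\Delta_j(\mu,x).$$

*Proof.* By (O2), each $i\in\mu(j)$ has $q_i\le1-s_{i,j}$. By (3), every term on the right-hand side of (5) is nonnegative, so we may drop any of them.

Suppose that $j$ is undersubscribed. It receives no charge, by (6) and (O3). Constraint (5) gives $q_i\le1-(y_{j,0}-x_{i,j,0})$ for each $i\in\mu(j)$, and summing proves the claim.

Now suppose that $j$ is full, so that the right-hand side of the lemma is $x(j)$. Let $C$ be the cutoff of $j$ in $\mu$, and let

$$H=\mu(j)\setminus C,\qquad m=|\mu(j)\cap C|,\qquad q=\max_{i\in\mu(j)\cap C}q_i .$$

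Also let

$$b=\sum_{\kappa\ge C}y_{j,\kappa},\qquad t_i=x_{i,j,C},\qquad u_i=\sum_{\kappa<C}x_{i,j,\kappa},\qquad \delta=\sum_{i\in H}(y_{j,C}-t_i)\ge0 .$$

Constraint (4) gives $x(j)=c_jb+\sum_iu_i$. We bound separately the contributions of the residents below $C$, above $C$, and in $C$.

A resident $i$ below $C$ is not in $\mu(j)$, and he sends at most $x_{i,j}=u_i$.

A resident above $C$ sends no charge, by (6) and (O3). For $i\in H$, the terms of (5) with $\kappa\le C$ give $q_i\le b-y_{j,C}+t_i+u_i$. Hence

$$\sum_{i\in H}q_i\le(c_j-m)\,b-\delta+\sum_{i\in H}u_i .$$

It therefore suffices to prove that

$$\sum_{i\in C}\varphi_{i,j}+\sum_{i\in\mu(j)\cap C}q_i\le mb+\delta+\sum_{i\in C}u_i .\tag{7}$$

Let $g(v)=1-\psi(q/v)$ for $v>0$, and let $G(t)=\int_{b-t}^bg(v)\,dv$ for $0\le t\le b$. The function $g$ is nondecreasing, takes values in $[0,1]$, and vanishes on $(0,q]$. So $G$ is concave, nondecreasing, and $1$-Lipschitz, with $G(0)=0$.

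Consider $i\in C$. By (3) and (5), we have

$$x_{i,j}=t_i+u_i,\qquad t_i\le b,\qquad 1-s_{i,j}\le b+u_i .$$

If $\varphi_{i,j}>0$, then (6) and (O3) give $q_i\ge q$, so the integrand of $\varphi_{i,j}$ is at most $g$. Moving the interval of integration to the right until it ends at $b+u_i$ yields

$$\varphi_{i,j}\le G(t_i)+\int_b^{b+u_i}g(v)\,dv .\tag{8}$$

This also holds trivially if $\varphi_{i,j}=0$. We consider two cases.

Case 1: $b<q$. Then $G$ vanishes, and (8) gives $\varphi_{i,j}\le u_i-\min(u_i,q-b)$. For $i\in\mu(j)\cap C$, we also have $q_i\le\min(q,b+u_i)=b+\min(u_i,q-b)$. Summing gives (7).

Case 2: $b\ge q$. By (4),

$$\sum_{i\in C}t_i\le c_jy_{j,C}-\sum_{i\in H}t_i=m\,y_{j,C}+\delta\le mb+\delta .$$

Since $1\le m\le|C|\le L$, the properties of $G$ give

$$\sum_{i\in C}G(t_i)\le L\,G\Bigl(\frac1L\sum_{i\in C}t_i\Bigr)\le L\,G\Bigl(\frac{mb}L\Bigr)+\delta\le mL\,G\Bigl(\frac bL\Bigr)+\delta=m(b-q)+\delta ,$$

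where the equality is Lemma 3. The integral in (8) is at most $u_i$, and the second sum in (7) is at most $mq$. This proves (7). □

### 4.3 The Rural Hospitals Theorem

Lemma 6 combines the two bounds on the charges. Lemma 7 removes the dependence on $x$, and Theorem 8 is the main result.

**Lemma 6.** *Given a rational feasible solution $x$, Algorithm 1 returns a weakly stable matching $\mu$ with $\operatorname{reg}(\mu,x)\le\gamma|\mu|$.*

*Proof.* Sum Lemma 4 over the residents and Lemma 5 over the hospitals. This gives

$$(1-\gamma)|\mu|+\sum_i\omega_i(x(i)-\mu[i])\le\sum_{(i,j)\in E}\varphi_{i,j}+\sum_i\mu[i]\,q_i\le|\mu|-\sum_j\Delta_j(\mu,x).\qquad\square$$

The next lemma applies the ellipsoid method in the manner of Carr and Vempala [2]. Its proof is in Appendix A.2.

**Lemma 7.** *One can compute in polynomial time a lottery $\mu$ such that $\mathrm E[\operatorname{reg}(\mu,x)]\le\gamma\,\mathrm E|\mu|$ for every feasible solution $x$.*

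**Theorem 8.** *Suppose that the residents' lists are strict and the hospitals' ties have size at most $L$. Given rational weights $w\in[-1,1]^I$, one can compute in polynomial time a lottery over weakly stable matchings $\mu$ such that every weakly stable matching $\nu$ satisfies*
$$\mathrm E\bigl[w(\nu)-w(\mu)+d(\mu,\nu)\bigr]\le2(1-1/L)^L\,\mathrm E|\mu| .$$
*In particular, the lotteries for $w\equiv0$, $w\equiv1$, and $w\equiv-1$ satisfy, respectively,*
$$\mathrm E\,d(\mu,\nu)\le2\gamma\,\mathrm E|\mu|,\qquad\mathrm E\,\Delta(\nu,\mu)\le\gamma\,\mathrm E|\mu|,\qquad\mathrm E\,\Delta(\mu,\nu)\le\gamma\,\mathrm E|\mu| .$$

*Proof.* Apply Lemma 7 to the indicator variables of $\nu$, and use Lemma 1. The special cases follow from (1). □

A *Lipschitz objective* is a real function $f$ on $\prod_j\{0,\dots,c_j\}$ that changes by at most $1$ when one coordinate changes by $1$. We write $f(\mu)$ for its value at the vector of loads of $\mu$. One example is the number of filled positions at a given set of hospitals. Another is $\sum_j\min(|\mu(j)|,\ell_j)$ for given lower quotas $\ell_j$.

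**Corollary 9.** *In the setting of Theorem 8, the following hold for every weakly stable matching $\nu$ and every Lipschitz objective $f$.*

1. *The lottery for $w$ satisfies $\mathrm E[f(\mu)+w(\mu)]\ge f(\nu)+w(\nu)-2\gamma\,\mathrm E|\mu|$.*
2. *If $f$ is nondecreasing, then the lottery for $w\equiv1$ satisfies $\mathrm E f(\mu)\ge f(\nu)-\gamma\,\mathrm E|\mu|$.*
3. *The lottery for $w\equiv-1$ satisfies $\mathrm E|\mu|\le|\nu|/(1-\gamma)$.*

*If $f$ can be evaluated in polynomial time, then each guarantee is also attained by a single weakly stable matching that can be found in polynomial time.*

*Proof.* The increase in load from $\mu$ to $\nu$ at hospital $j$ is at most $\Delta_j(\nu,\mu)$, and the decrease is at most $\Delta_j(\mu,\nu)$. So $f(\nu)-f(\mu)$ is at most $d(\mu,\nu)$, and it is at most $\Delta(\nu,\mu)$ if $f$ is nondecreasing. Also $|\mu|-|\nu|\le\Delta(\mu,\nu)$. The three claims now follow from Theorem 8.

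For the last statement, search the support of the lottery. In the three parts, maximize $f(\mu)+w(\mu)+2\gamma|\mu|$, $f(\mu)+\gamma|\mu|$, and $-|\mu|$, respectively. □

Taking $f(\mu)=|\mu|$ in part 2 recovers the ratio $1+\gamma$ of [20, 21].

### 4.4 Sharpness

We show that none of the three special cases of Theorem 8 can be improved. The instance is modeled on the integrality gap examples of [15, 21]. It is enlarged so that the fractional solution of those examples becomes an average of weakly stable matchings.

**Theorem 10.** *For every $L\ge2$, there is an instance with unit capacities and ties of size at most $L$ in which, for every lottery $\mu$, some weakly stable matching $\nu$ satisfies*
$$\mathrm E\,\Delta(\mu,\nu)=\mathrm E\,\Delta(\nu,\mu)\ge\gamma\,\mathrm E|\mu|>0 .$$

*Proof.* The residents are the $n=L^L$ points of $\mathbb Z_L^L$. There is a hospital for each of the $n$ axis-parallel lines, and it ties the $L$ points on that line. Each resident lists the lines through him in directions $1,\dots,L$, in that order, followed by a private hospital that lists only him. Every weakly stable matching assigns all $n$ residents.

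For $h\in\mathbb Z_L^L$, define a matching $\nu_h$ as follows. Resident $a$ goes to his line in direction $t$, where $t$ is the least index with $a_t=h_t$. If there is no such index, he goes to his private hospital. A line in direction $t$ receives exactly one resident if its first $t-1$ coordinates all differ from those of $h$, and it receives none otherwise. So every hospital that $a$ prefers to his own holds a resident tied with $a$, and $\nu_h$ is weakly stable.

Choose $h$ uniformly at random. A line in direction $t$ is filled with probability $\beta^{t-1}\ge\gamma$, and a private hospital is filled with probability $\gamma$. Thus, among any $n$ hospitals, the expected number filled by $\nu_h$ is at most its value for the $n$ lines, which is

$$\frac nL\sum_{t=1}^L\beta^{t-1}=(1-\gamma)n .$$

Hence every weakly stable matching $\mu$ has $\mathrm E_h\,\Delta(\mu,\nu_h)\ge\gamma n$. For any lottery, some $h$ attains at least the average. The equality in the theorem follows from (1). □

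Small examples show why Theorem 8 takes the form that it does.

- Randomization is necessary. The two-resident example in the introduction has exactly two weakly stable matchings. They have size $2$ and discrepancy $2$.
- The classical statement that the same residents are always assigned has no comparable extension. If $k$ residents are tied for a single position, then every lottery disagrees with some weakly stable matching on at least $2-2/k$ residents in expectation, although $|\mu|=1$.
- The residents' lists must be strict, as the mirror image of the previous example shows.

## 5 Hardness for a Known Objective

Theorem 10 concerns a lottery that must serve all objectives. We now show that a polynomial-time algorithm gains nothing in the worst case from knowing the objective.

We use the Unique Games Conjecture [16] in its standard biregular form. A *unique game* is a biregular bipartite multigraph with sides $U$ and $V$, in which each edge carries a bijection between the label sets $[R]=\{1,\dots,R\}$ of its endpoints. A labeling of the vertices satisfies an edge if the bijection maps one label to the other. The conjecture states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish two cases. In the first, some labeling satisfies at least a $1-\eta$ fraction of the edges. In the second, no labeling satisfies more than an $\eta$ fraction.

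**Lemma 11.** *Assume the Unique Games Conjecture, and fix $L\ge2$ and $\varepsilon>0$. For instances with $n$ strict residents, $n$ hospitals of capacity $1$, and ties of size at most $L$, it is NP-hard to distinguish the following cases.*

- *Some weakly stable matching has size at most $(1-\gamma+\varepsilon)n$.*
- *Every weakly stable matching has size at least $(1-\varepsilon)n$.*

The proof is in Appendix A.3. It places powers of the instance of Theorem 10 at the vertices of a unique game, and it analyzes them by the junta method of Dinur and Safra [5] and Khot and Regev [17]. Dudycz et al. [6] obtained related tight bounds for two-sided ties under stronger hypotheses. We avoid any assumption on the expansion of the game by using walks of rapidly increasing lengths.

**Theorem 12.** *Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, and fix $L\ge2$. No polynomial-time algorithm that outputs a weakly stable matching can replace any of the constants $2\gamma$, $\gamma$, and $1/(1-\gamma)$ in Corollary 9 by a smaller constant. This holds even if all capacities are $1$, the objective $f$ is linear and part of the input, and $w\equiv0$ in part 1.*

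*Proof.* Part 3 is immediate from Lemma 11. For the other parts, append a private hospital to each resident's list. The weakly stable matchings of the new instance are those of the old one, with every unassigned resident sent to his private hospital. They all have size $n$.

Let $f$ count the filled private hospitals. Its optimum is at least $(\gamma-\varepsilon)n$ in the first case of Lemma 11, and at most $\varepsilon n$ in the second. An additive error of $(\gamma-3\varepsilon)|\mu|$ would distinguish the cases, which proves the claim for part 2. For part 1, subtract from $f$ the number of filled original hospitals. This doubles the gap. □

## References

[1] K. C. Ágoston, P. Biró, and I. McBride. Integer programming methods for special college admissions problems. *Journal of Combinatorial Optimization*, 32(4):1371–1399, 2016.

[2] R. Carr and S. Vempala. Randomized metarounding. *Random Structures and Algorithms*, 20(3):343–352, 2002.

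[3] G. Csáji, T. Király, and Y. Yokoi. Maximum stable matching with matroids and partial orders. arXiv:2208.09583, 2022.

[4] B. C. Dean and R. Jalasutram. Factor revealing LPs and stable matching with ties and incomplete lists. In *Proceedings of the 3rd International Workshop on Matching Under Preferences*, pages 42–53, 2015.

[5] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 162(1):439–485, 2005.

[6] S. Dudycz, P. Manurangsi, and J. Marcinkowski. Tight inapproximability of minimum maximal matching on bipartite graphs and related problems. In *Proceedings of the 19th Workshop on Approximation and Online Algorithms*, 2021.

[7] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18(1):27–35, 1998.

[8] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1):9–15, 1962.

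[9] D. Gale and M. Sotomayor. Some remarks on the stable matching problem. *Discrete Applied Mathematics*, 11(3):223–232, 1985.

[10] H. Goko, K. Makino, S. Miyazaki, and Y. Yokoi. Maximally satisfying lower quotas in the hospitals/residents problem with ties. In *Proceedings of the 39th International Symposium on Theoretical Aspects of Computer Science*, 2022.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] M. M. Halldórsson, K. Iwama, S. Miyazaki, and H. Yanagisawa. Improved approximation results for the stable marriage problem. *ACM Transactions on Algorithms*, 3(3):30, 2007.

[13] R. W. Irving and D. F. Manlove. Approximation algorithms for hard variants of the stable marriage and hospitals/residents problems. *Journal of Combinatorial Optimization*, 16(3):279–292, 2008.

[14] R. W. Irving, D. F. Manlove, and S. Scott. The hospitals/residents problem with ties. In *Proceedings of the 7th Scandinavian Workshop on Algorithm Theory*, pages 259–271, 2000.

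[15] K. Iwama, S. Miyazaki, and H. Yanagisawa. A 25/17-approximation algorithm for the stable marriage problem with one-sided ties. *Algorithmica*, 68(3):758–775, 2014.

[16] S. Khot. On the power of unique 2-prover 1-round games. In *Proceedings of the 34th ACM Symposium on Theory of Computing*, pages 767–775, 2002.

[17] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74(3):335–349, 2008.

[18] Z. Király. Better and simpler approximation algorithms for the stable marriage problem. *Algorithmica*, 60(1):3–20, 2011.

[19] C.-K. Lam and C. G. Plaxton. A $(\ln4)$-approximation algorithm for maximum stable matching with one-sided ties and incomplete lists. Technical report, University of Texas at Austin, 2018.

[20] C.-K. Lam and C. G. Plaxton. A $(1+1/e)$-approximation algorithm for maximum stable matching with one-sided ties and incomplete lists. In *Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms*, pages 2823–2840, 2019.

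[21] C.-K. Lam and C. G. Plaxton. Maximum stable matching with one-sided ties of bounded length. *Theory of Computing Systems*, 66:645–678, 2022.

[22] D. F. Manlove, R. W. Irving, K. Iwama, S. Miyazaki, and Y. Morita. Hard variants of stable marriage. *Theoretical Computer Science*, 276(1):261–279, 2002.

[23] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[24] A. E. Roth. The evolution of the labor market for medical interns and residents: A case study in game theory. *Journal of Political Economy*, 92(6):991–1016, 1984.

[25] A. E. Roth. On the allocation of residents to rural hospitals: A general property of two-sided matching markets. *Econometrica*, 54(2):425–427, 1986.

[26] U. G. Rothblum. Characterization of stable matchings as extreme points of a polytope. *Mathematical Programming*, 54(1):57–67, 1992.

[27] L. Russo. An approximate zero-one law. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61:129–139, 1982.

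## A Omitted Proofs

### A.1 The Implementation

*Proof of Lemma 2.* There are polynomially many proposals, and each is made at most once. Step 6 is possible because each gap between breakpoints contains more inserted levels than there are residents.

Once a hospital rejects a proposal, it stays full, and all proposals that it holds from then on precede the rejected one in its order. So if $(i,j,\lambda)$ is rejected, then at termination:

$(*)$ Hospital $j$ is full, and every $i'\in\mu(j)$ satisfies either $i'>_ji$, or $i'=_ji$ and $\lambda_{i'}\ge\lambda$.

An assigned resident has had all proposals before his held one rejected. An unassigned resident has had all of his proposals rejected.

For (O1), let $(i,j)\in E$, and suppose that $i$ is unassigned or prefers $j$ to his hospital. Then $s_{i,j}\le\lambda_i\le r_i$. So the proposal $(i,j,\lambda_i)$ exists and was rejected. By $(*)$, the pair does not block $\mu$.

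Condition (O2) holds with $\lambda_i$ in place of $p_i$. It survives the rounding, which is nondecreasing and fixes every breakpoint.

For (O3), suppose that $s_{i,j}<p_i$. The same two properties of the rounding give $s_{i,j}<\lambda_i$. Let $\lambda$ be the level just below $\lambda_i$. Then $(i,j,\lambda)$ exists and was rejected, so $(*)$ applies. Consider $i'\in\mu(j)$ with $i'=_ji$. If $\lambda_{i'}\ge\lambda_i$, then $p_{i'}\ge p_i$. Otherwise $\lambda_{i'}=\lambda$. In that case $\lambda_{i'}$ and $\lambda_i$ are consecutive levels, and neither was chosen in step 6. They are therefore rounded to the same breakpoint, and $p_{i'}=p_i$. □

### A.2 From Rounding to a Lottery

*Proof of Lemma 7.* Let $\mathcal P$ be the nonempty polytope of feasible solutions. For each weakly stable matching $\mu$, let $g_\mu(x)=\operatorname{reg}(\mu,x)-\gamma|\mu|$. This is an affine function whose coefficients have polynomial encoding length. For a nonempty family $\mathcal M$ of weakly stable matchings, let

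$$\operatorname{val}(\mathcal M)=\max_{x\in\mathcal P}\ \min_{\mu\in\mathcal M}g_\mu(x).$$

This is the value of a linear program with polynomially many variables, in which each constraint has polynomial encoding length. Hence there is an $\eta>0$ of polynomial encoding length, independent of $\mathcal M$, such that $\operatorname{val}(\mathcal M)>0$ implies $\operatorname{val}(\mathcal M)\ge\eta$.

Consider the system consisting of the constraints of $\mathcal P$ and the inequalities $g_\mu(x)\ge\eta$ for all weakly stable $\mu$. For any rational point we can find a violated constraint in polynomial time, using Lemma 6 if the point lies in $\mathcal P$. Given such a separation oracle, the ellipsoid method finds an infeasible subsystem of polynomial size in polynomial time [11, Chapter 6].

The matchings that occur in this subsystem form a family $\mathcal M$ with $\operatorname{val}(\mathcal M)<\eta$, and hence $\operatorname{val}(\mathcal M)\le0$. An optimal dual solution of the linear program for $\operatorname{val}(\mathcal M)$ gives a distribution on $\mathcal M$ with $\mathrm E\,g_\mu(x)\le0$ for all $x\in\mathcal P$. □

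### A.3 Hardness for a Known Objective

We first prove two auxiliary lemmas. We then describe the reduction and analyze its two cases in Lemmas 15 and 16, which together prove Lemma 11. All capacities in this subsection are $1$.

**Lemma 13.** *Let $M$ be a matching, and let $X$ be a set of agents that meets every pair blocking $M$. Then some weakly stable matching has size at most $|M|+|X|$.*

*Proof.* Break the ties so that each hospital's partner in $M$ comes first in his tie. This creates no new pair blocking $M$. Let $\mu$ be a stable matching of the resulting strict instance. It is weakly stable in the original instance.

A component of $M\triangle\mu$ with more edges in $\mu$ than in $M$ is a path $v_0,\dots,v_{2k+1}$ whose ends are unmatched in $M$. Suppose that no edge of this path blocks $M$. Since $v_0$ prefers $\mu$, the agent $v_1$ must prefer $M$. The stability of $\mu$ then forces $v_2$ to prefer $\mu$. Continuing in this way, $v_{2k}$ prefers $\mu$, so the last edge blocks $M$, a contradiction. Thus each such path meets $X$, and the paths are disjoint. □

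Let $\Pr_p$ be the product measure on $\{0,1\}^R$ in which each bit is $1$ with probability $p$. The *total influence* of a set $A$ at $p$ is the expected number of coordinates whose flip changes membership in $A$. We use two known results.

- Russo's formula [27]: if $A$ is upward closed, then its total influence at $p$ equals $\frac d{dp}\Pr_p(A)$.
- Friedgut's theorem [7], in the biased form used in [5, 17]: if $p$ lies in a fixed closed subinterval of $(0,1)$ and $A$ has total influence at most $K$ at $p$, then for every $\zeta>0$ there is a set $B$ with $\Pr_p(A\triangle B)\le\zeta$ that depends on a number of coordinates bounded in terms of the interval, $K$, and $\zeta$.

**Lemma 14.** *For $0<p<p+\sigma\le1$ and $0<\zeta\le1$, there is a constant $\Gamma$, independent of $R$, with the following property. For every upward closed $A\subseteq\{0,1\}^R$, there is a set $B$ depending on at most $\Gamma$ coordinates such that*
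$$\Pr\nolimits_p(A\setminus B)\le\zeta\qquad\text{and}\qquad\Pr\nolimits_p(B)\le\Pr\nolimits_{p+\sigma}(A)+\zeta .$$

*Proof.* By Russo's formula, the total influence of $A$ is at most $2/\sigma$ at some $p'\in[p,p+\sigma/2]$. Friedgut's theorem gives a set $B_0$, depending on a bounded set $S$ of coordinates, with $\Pr_{p'}(A\triangle B_0)\le\zeta^2/2$.

Let $B$ consist of the points whose restriction to $S$ gives $A$ conditional probability at least $\zeta$ under $\Pr_{p'}$. This set is upward closed and depends only on $S$. Lowering the bias to $p$ cannot increase these conditional probabilities, so $\Pr_p(A\setminus B)\le\zeta$.

Moreover, $\zeta\Pr_{p'}(B\setminus B_0)\le\Pr_{p'}(A\setminus B_0)\le\zeta^2/2$. Therefore

$$\Pr\nolimits_p(B)\le\Pr\nolimits_{p'}(B)\le\Pr\nolimits_{p'}(A)+\zeta^2/2+\zeta/2\le\Pr\nolimits_{p+\sigma}(A)+\zeta .\qquad\square$$

**Walks.** In a unique game, a *walk of length $T$* is a sequence of $2T$ consecutive edges that starts and ends in $V$. Its bijections compose to a permutation $\pi$ of $[R]$. A labeling $\lambda$ of $V$ *respects* a walk from $v$ to $v'$ if $\pi(\lambda(v))=\lambda(v')$. Random walks are uniform among all walks of the given length. By biregularity, this is the usual random walk with a uniform start.

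Let $P$ be the transition operator for walks of length $1$, acting on functions on $V$ with the uniform measure. It is self-adjoint, and its eigenvalues lie in $[0,1]$.

In the first case of the conjecture, a union bound shows that some labeling respects a random walk of length $T$ with probability at least $1-2T\eta$, for all $T$. In the second case, every labeling respects a random walk of any length $T\ge1$ with probability at most $\eta$. To see this, label each vertex of $U$ by following $2T-1$ random edges and pulling back the label at the end. The expected fraction of satisfied edges is then the probability in question.

**Parameters.** We choose the following constants in order.

1. Let $N\ge2$ be an integer with $\sigma=1/N\le\varepsilon/4$. For $t\in[L]$, let $\rho_t=(1-\sigma)\beta^{t-1}$.
2. Let $k=LK$ for an integer $K$ so large that $(6H_k+3)/k\le\varepsilon$, where $H_k$ is the $k$th harmonic number. Let $\xi=1/k$.
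3. Choose $m$ with $(1-\xi/2)^m\le\xi$. Let $\Gamma\ge1$ satisfy Lemma 14 for $\sigma$, $\zeta=\xi/(2m)$, and each $p=\rho_t$.
4. Choose $D$ so that $D$ independent trials with success probability at least $\xi$ have fewer than $m$ successes with probability at most $\xi$.
5. Let $\Lambda=(kD/\xi^2)^2$, and let $T_\tau=\Lambda^\tau$ for $\tau\in[k]$.
6. Choose $\eta$ with $D^2\Gamma^2\eta\le\xi$ and $2kDT_k\eta\le\varepsilon/2$. This determines $R$.

**The instance.** Let $\Omega=\mathbb Z_L^L\times\mathbb Z_N$. For $(a,z)\in\Omega$ and $t\in[L]$, define two bits:

- $\alpha_t(a,z)=1$ if and only if $z\ne0$ and $a_1,\dots,a_{t-1}$ are all nonzero;
- $\alpha'_t(a,z)=1$ if and only if $z=0$ or $a_1,\dots,a_{t-1}$ are all nonzero.

On a uniform element of $\Omega$, these bits have means $\rho_t$ and $\rho_t+\sigma$. We apply them coordinatewise to points of $\Omega^R$.

A *line in direction $t$* is a set of $L$ points of $\Omega^R$, obtained from one point by adding a common element of $\mathbb Z_L$ to the entry $a_t$ of all $R$ coordinates. The vector $\alpha'_t$ is constant on such a line $\ell$, and we denote it by $\alpha'_t(\ell)$.

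A *group* $g$ consists of a root $v\in V$, a color in $[K]$, and, for each $\tau\in[k]$, a sequence of $D$ walks of length $T_\tau$ from $v$. We call these its *$\tau$-walks*. We include every possible group, so there are polynomially many.

For each group $g$, there is a resident $(g,y)$ for each $y\in\Omega^R$, and a hospital $(g,\ell)$ for each line $\ell$. If $\ell$ has direction $t$ and $g$ has color $\kappa$, then this hospital has *type* $(t-1)K+\kappa$. The agents whose groups have root $v$ form the *cloud* of $v$. All clouds have the same size and contain equally many residents and hospitals. In each cloud, a $1/k$ fraction of the hospitals has each type. Let $n$ be the total number of residents.

There are two kinds of acceptable pairs.

- A *local pair* joins $(g,y)$ to $(g,\ell)$ whenever $y\in\ell$.
- A *test pair* joins $(g,y)$ to a hospital $(g',\ell)$ of type $\tau$ and direction $t$ whenever some $\tau$-walk of $g$ ends at the root of $g'$ and its permutation $\pi$ satisfies $\alpha_t(y)_r\le\alpha'_t(\ell)_{\pi(r)}$ for all $r\in[R]$.

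Each resident ranks his hospitals strictly, in nondecreasing order of type. Each hospital ties its $L$ local residents at the top of its list, and ranks the others strictly in any order.

**Lemma 15.** *If some labeling satisfies a $1-\eta$ fraction of the edges, then some weakly stable matching has size at most $(1-\gamma+\varepsilon)n$.*

*Proof.* Let $\lambda$ be the restriction of this labeling to $V$. For an agent in the cloud of $v$, we look only at coordinate $\lambda(v)$ of its point or line.

If a resident has $(a,z)$ in this coordinate and $t$ is the least index with $a_t=0$, assign him to his local hospital in direction $t$. If there is no such index, leave him unassigned. A hospital in direction $t$ receives exactly one resident if its entries $a_1,\dots,a_{t-1}$ are all nonzero, and none otherwise. We obtain a matching $M$ of size $(1-\gamma)n$.

Let $X$ consist of the agents with $z=0$, together with the residents whose groups contain a walk that $\lambda$ does not respect. Then $|X|\le(2\sigma+2kDT_k\eta)n\le\varepsilon n$.

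Consider a blocking pair whose hospital has direction $t$. A filled hospital holds one of its top residents, so this hospital is empty. Thus one of its entries $a_1,\dots,a_{t-1}$ is zero. The resident is unassigned or is assigned in a direction that is at least $t$, so his entries $a_1,\dots,a_{t-1}$ are all nonzero. The pair is therefore not local.

If neither agent is in $X$, then the resident has bit $\alpha_t=1$, the hospital has bit $\alpha'_t=0$, and every walk of the resident's group that ends at the hospital's root maps his coordinate to the hospital's. So the pair is not a test pair either. Hence $X$ meets every blocking pair, and Lemma 13 applies. □

**Lemma 16.** *If no labeling satisfies more than an $\eta$ fraction of the edges, then every weakly stable matching has size at least $(1-\varepsilon)n$.*

*Proof.* Fix a weakly stable matching and a type $\tau$. Let $t$ be the direction of this type, and let $T=T_\tau$. Call a resident *early* if he is assigned to a hospital of type at most $\tau$. By weak stability, every resident who lists an empty hospital of type $\tau$ is early.

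Let $Z$ be the set of vertices in whose clouds at least a $\xi$ fraction of the hospitals of type $\tau$ are empty. Let $F=P^T\mathbb 1_Z$. We bound the size of $Z$ in three steps.

*Step 1: at most $4\xi n$ residents lie in clouds with $F\ge\xi$ and are not early.*

For $v\in Z$, let $A_v$ be the set of vectors $u\in\{0,1\}^R$ such that no empty hospital of type $\tau$ in the cloud of $v$ has $\alpha'_t(\ell)\ge u$. This set is upward closed, and it excludes the vector $\alpha'_t(\ell)$ of every such hospital. Hence $\Pr_{\rho_t+\sigma}(A_v)\le1-\xi$. Lemma 14 gives a set $B_v$, depending on a set $S_v$ of at most $\Gamma$ coordinates, with

$$\Pr\nolimits_{\rho_t}(A_v\setminus B_v)\le\frac\xi{2m},\qquad\Pr\nolimits_{\rho_t}(B_v)\le1-\frac\xi2 .$$

Call a group *good* if at least $m$ of its $\tau$-walks end in $Z$, and the sets $\pi^{-1}(S_v)$ of these walks are pairwise disjoint. Here $v$ is the end of the walk and $\pi$ is its permutation.

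A resident $(g,y)$ who is not early satisfies $\alpha_t(y)\circ\pi^{-1}\in A_v$ for each such walk. In a good group, for uniform $y$, the events $\alpha_t(y)\circ\pi^{-1}\in B_v$ depend on disjoint coordinates and are thus independent. Using $m$ of the walks, we see that the fraction of the group's residents who are not early is at most $(1-\xi/2)^m+\xi/2\le2\xi$.

It remains to count the groups that are not good. By the choice of $D$, at most a $\xi$ fraction of all groups have a root with $F\ge\xi$ and fewer than $m$ of their $\tau$-walks ending in $Z$.

Next, consider the $\tau$-walks in two fixed positions of a random group. Reversing the first and appending the second gives a random walk of length $2T$. Label each $v\in Z$ independently by a uniform element of $S_v$, using an arbitrary label if $S_v$ is empty or $v\notin Z$. If both walks end in $Z$ and their sets $\pi^{-1}(S_v)$ intersect, then this labeling respects the combined walk with probability at least $\Gamma^{-2}$. So such an intersection has probability at most $\Gamma^2\eta$. Disjointness therefore fails in at most a $D^2\Gamma^2\eta\le\xi$ fraction of the groups. This completes Step 1.

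*Step 2: there is a $\theta\in[\xi,2\xi]$ for which $W=\{v:F(v)\ge\theta\}$ satisfies $|W|/|V|\le6/(k-\tau+1)$.*

Let $\tau'<\tau$ and $T'=T_{\tau'}$. A random walk of length $T'$ from $v$ to $v'$ satisfies

$$\mathrm E\bigl[(F(v)-F(v'))^2\bigr]=2\bigl\langle F,\,F-P^{T'}F\bigr\rangle\le2\max_{0\le z\le1}z^{2T}(1-z^{T'})\le\frac{T'}T\le\frac1\Lambda .$$

For uniform $\theta\in[\xi,2\xi]$, this walk therefore starts in $W$ and ends outside $W$ with probability at most $1/(\xi\sqrt\Lambda)$. A group has at most $kD$ walks that belong to types below $\tau$, and $kD/(\xi\sqrt\Lambda)=\xi$. So we can fix $\theta$ such that at most a $\xi$ fraction of all groups have their root in $W$ and such a walk ending outside $W$.

Combine this with Step 1. All but $5\xi n$ of the residents in the clouds of $W$ are assigned either to a hospital of type $\tau$, or to a hospital of smaller type in the clouds of $W$. Counting these hospitals gives

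$$\frac{|W|}{|V|}-5\xi\le\frac1k+\frac{\tau-1}k\cdot\frac{|W|}{|V|} .$$

Since $\xi=1/k$, this proves Step 2.

*Step 3: $|Z\setminus W|/|V|\le2\xi$.*

Let $Y=Z\setminus W$. The operator $P^T$ is positive semidefinite and fixes the constant functions. Also $P^T\mathbb 1_Y\le F$, and $F<2\xi$ on $Y$. Hence

$$\Bigl(\frac{|Y|}{|V|}\Bigr)^2\le\langle\mathbb 1_Y,P^T\mathbb 1_Y\rangle\le\langle\mathbb 1_Y,F\rangle\le2\xi\,\frac{|Y|}{|V|},$$

which proves Step 3.

By Steps 2 and 3, the fraction of hospitals of type $\tau$ that are empty is at most

$$\frac{|Z|}{|V|}+\xi\le\frac6{k-\tau+1}+\frac3k .$$

Averaging over the $k$ types, the fraction of all hospitals that are empty is at most $(6H_k+3)/k\le\varepsilon$. □
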